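# SHARP BOUNDS FOR BAYES APPROXIMATION OF ONE-SIDED MULTIPLE TESTING PROCEDURES

Claude

*Autonomous unpublished manuscript*

Cohen and Sackrowitz [*Ann. Statist.* **33** (2005) 126–144] showed that the step-down procedure for $k$ independent normal means is a limit of Bayes procedures under additive loss. Their priors use means on $k$ different scales, $n,n^2,\ldots,n^k$. We determine how far this result can be improved. Fix $k\ge2$, the loss and strictly increasing critical values. Ask for a Bayes procedure lying between the two step-down procedures whose critical values are shifted by $\pm\delta$.

(i) Under independence, the smallest possible radius of the support of the prior has exact order $\delta^{-(k-1)}\log(1/\delta)$ for point nulls and $\delta^{-(k-1)}$ for composite nulls.

(ii) Under a known positive common correlation, the order for composite nulls falls to $\delta^{-1}$ in every dimension. For point nulls with positive common correlation, and for either kind of null with negative common correlation, step-down is not a limit of Bayes procedures.

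We also prove a converse under independence. A rule that compares each statistic with finitely many critical values is a limit of Bayes procedures, for every placement of those values, exactly when it can be carried out by comparisons each of which has an answer that settles the hypothesis concerned. For monotone rules and point nulls, the equivalence holds at each fixed placement.

*AMS 2000 subject classifications.* 62C10, 62C15, 62J15.

*Key words and phrases.* Step-down procedure, step-up procedure, limit of Bayes procedures, finite action problem, intraclass correlation, two-constants theorem.

## 1. Introduction

Stepwise procedures, such as those of Holm (1979), Hochberg (1988) and Benjamini and Hochberg (1995), are designed to control an error rate. Lehmann (1957) proposed judging multiple tests by a loss that adds up the errors of both kinds. Cohen and Sackrowitz (CS) (2005a) examined stepwise procedures under this loss. For independent normal variables they found that single-step is Bayes (their Theorem 4.3) and that step-down is a limit of Bayes procedures (their Theorem 5.1).

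The priors in the second result are extreme. When all $k$ hypotheses are false, the means are a permutation of $n,n^2,\ldots,n^k$. This raises three questions. Would moderate priors do as well? Is independence needed? Which other procedures have the same property?

Two papers come closest to these questions. CS (2005b) derive a complete class from the form of Bayes procedures and their limits, and conclude that step-up is inadmissible for point nulls. Ghosh and Chakrabarti (2026) show that a broad class of step-down procedures based on conditional residuals are limits of Bayes procedures under any known covariance. Under dependence those procedures differ from ordinary step-down. We know of no earlier lower bound on the approximating priors, and no earlier converse of the kind given here.

Our model is $\mathbf Z\sim N(\boldsymbol\mu,\Sigma)$, with $k\geq2$, unit variances and known common correlation $\rho$. Let $M(\delta)$ be the least radius of support for a prior whose Bayes procedure agrees with step-down up to a shift of $\delta$ in the critical values. The critical values are fixed and strictly increasing.

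RESULT 1.1. If $\rho=0$, then $M(\delta)$ has exact order $\delta^{-(k-1)}\log(1/\delta)$ for the nulls $\mu_i=0$, and $\delta^{-(k-1)}$ for the nulls $\mu_i\le0$. Thus, for every prior, accuracy $1/n$ requires means of order at least $n^{k-1}$.

RESULT 1.2. If $\rho>0$ and the nulls are $\mu_i\le0$, step-down is a limit of Bayes procedures and $M(\delta)$ has exact order $\delta^{-1}$. In all other cases with $\rho\ne0$ it is not a limit of Bayes procedures.

RESULT 1.3. Suppose $\rho=0$. A scheme based on finitely many critical values gives a limit of Bayes procedures for all choices of these values if and only if it is *decisive*, as defined in Section 3. For monotone schemes and the nulls $\mu_i=0$, the same criterion applies to each fixed choice.

Section 2 gives the model and Section 3 the procedures. Section 4 states the bounds on the priors, and Section 5 the characterization. The proofs are in the Appendix.

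## 2. Models and preliminaries

2.1. *Models.* Let $\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1'$, where $k\ge2$ and $-1/(k-1)<\rho<1$. The point null problem is

$$H_i:\mu_i=0\quad\text{vs}\quad K_i:\mu_i>0,\qquad \boldsymbol\mu\in[0,\infty)^k. \tag{2.1}$$

The composite null problem is

$$H_i:\mu_i\le0\quad\text{vs}\quad K_i:\mu_i>0,\qquad \boldsymbol\mu\in\mathbb R^k. \tag{2.2}$$

Each false rejection costs 1, each false acceptance costs $b>0$, and the costs are added. A procedure is a vector $\boldsymbol\psi=(\psi_1,\ldots,\psi_k)'$ of test functions. Put $w(t)=b$ for $t>0$ and $w(t)=-1$ for $t\le0$. The risks of two procedures then satisfy

$$R(\boldsymbol\psi,\boldsymbol\mu)-R(\boldsymbol\psi^*,\boldsymbol\mu)=\sum_i w(\mu_i)\,\mathrm E_{\boldsymbol\mu}(\psi_i^*-\psi_i). \tag{2.3}$$

2.2. *Preliminaries.* Inequalities between vectors are coordinatewise, and $\mathbf e_i$ is the $i$th unit vector. For a prior $\xi$, let $d\nu=\exp(-\boldsymbol\mu'\Sigma^{-1}\boldsymbol\mu/2)\,d\xi$ and

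$$D_i(\mathbf z)=\int w(\mu_i)\exp(\boldsymbol\mu'\Sigma^{-1}\mathbf z)\,d\nu(\boldsymbol\mu). \tag{2.4}$$

These functions are entire. A procedure is Bayes for $\xi$ if and only if, almost everywhere, it rejects $H_i$ when $D_i>0$ and accepts when $D_i<0$. Equivalently, it compares the posterior probability of $\mu_i>0$ with $1/(1+b)$. Up to a constant factor, every nonzero finitely supported measure $\nu$ on the parameter space comes from a prior.

A *limit of Bayes procedures* is an almost everywhere limit of a sequence of Bayes procedures. For nonrandomized limits, weak* convergence gives the same notion after passing to a subsequence. If $\boldsymbol\psi$ is such a limit, then for almost every $\mathbf z$ and all sufficiently large $n$,

$$D_i^n(\mathbf z)\ge0\ \text{ if }\psi_i(\mathbf z)=1,\qquad D_i^n(\mathbf z)\le0\ \text{ if }\psi_i(\mathbf z)=0. \tag{2.5}$$

Given finitely many points, an arbitrarily small common translation makes (2.5) valid at all of them.

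## 3. The procedures

3.1. *Step-down, step-up and step-up-down.* Fix $C_1<\cdots<C_k$, and let $Z_{(1)}\le\cdots\le Z_{(k)}$ be the order statistics.

PROCEDURE 3.1. Step-down, written $\boldsymbol\psi^{\rm SD}$, rejects $H_{(j)}$ if and only if $Z_{(q)}>C_q$ for all $q\ge j$. Step-up rejects $H_{(j)}$ if and only if $Z_{(q)}>C_q$ for some $q\le j$.

The step-up-down procedure of order $r$ [Tamhane, Liu and Dunnett (1998)] begins with $Z_{(r)}$. If $Z_{(r)}>C_r$, it rejects $H_{(r)},\ldots,H_{(k)}$ and steps down through the rest. Otherwise it accepts $H_{(1)},\ldots,H_{(r)}$ and steps up through the rest.

3.2. *Schemes.* Give coordinate $i$ finitely many critical values $C_{i1}<\cdots<C_{in_i}$, which may differ between coordinates. The *level* of $z_i$ is the number of these values that lie below it.

PROCEDURE 3.2. A *scheme* is a map $\mathbf g$ from $\prod_i\{0,\ldots,n_i\}$ to $\{0,1\}^k$. The associated procedure applies $\mathbf g$ to the vector of levels. The scheme is *monotone* if each $g_i$ is nondecreasing in every argument.

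The sample points with a given vector of levels form a *cell*. A *box* is a set $[\mathbf l,\mathbf u]=\{\mathbf v:\mathbf l\le\mathbf v\le\mathbf u\}$ of level vectors. Coordinate $i$ is *free* in the box if $l_i<u_i$. Comparing $z_i$ with a critical value that separates two of its levels splits the box into a lower and an upper part.

DEFINITION 3.3. A split on coordinate $i$ is *decisive*

- for problem (2.1), if $g_i=1$ throughout the upper part or $g_i=0$ throughout the box;
- for problem (2.2), if $g_i=1$ throughout the upper part or $g_i=0$ throughout the lower part.

A scheme is decisive if successive decisive splits cut its domain into single points. A box is *blocked* if it has more than one point and no decisive split.

A scheme is decisive exactly when it has no blocked box. If no box is blocked, we can keep splitting. Conversely, in a decisive scheme the first split that divides a given box restricts to a decisive split of that box.

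## 4. The size of the approximating priors

Call a prior *$\delta$-accurate* if it has a Bayes procedure $\boldsymbol\psi$ satisfying

$$\boldsymbol\psi^{\rm SD}(\mathbf z-\delta\mathbf 1)\le\boldsymbol\psi(\mathbf z)\le\boldsymbol\psi^{\rm SD}(\mathbf z+\delta\mathbf 1)\qquad\text{a.e.} \tag{4.1}$$

The outer procedures are step-down with critical values $C_j+\delta$ and $C_j-\delta$. Let $M(\delta)$ be the infimum of those $M$ for which some $\delta$-accurate prior is supported in $[-M,M]^k$. The constants implicit in $\asymp$ may depend on $k$, $b$, $\rho$ and the critical values.

THEOREM 4.1. *Suppose $\rho=0$. As $\delta\downarrow0$,*

$$M(\delta)\asymp\begin{cases}\delta^{-(k-1)}\log(1/\delta),&\text{for problem (2.1)},\\ \delta^{-(k-1)},&\text{for problem (2.2)}.\end{cases}$$

For the proof see Appendices A.1 and A.2.

The upper bound adapts the priors of CS (2005a). The lower bound must allow for priors with a quite different structure, since positive and negative contributions to (2.4) can nearly cancel over a whole region. We use analyticity to carry such cancellation across the boundary of the region. This costs one factor of $1/\delta$ at each stage of the procedure.

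THEOREM 4.2. *For problem* (2.2) *with $\rho>0$, step-down is a limit of Bayes procedures and $M(\delta)\asymp\delta^{-1}$. For problem* (2.1) *with $\rho>0$, and for either problem with $\rho<0$, step-down is not a limit of Bayes procedures. In these cases no prior is $\delta$-accurate once $\delta$ is small.*

For the proof see Appendix A.3.

CS (2005a, Theorem 5.4) show that each component test of step-down is admissible when $\rho>0$. By Theorem 4.2, for point nulls no single sequence of priors produces all the components in the limit.

COROLLARY 4.3. *For problem* (2.2), *Theorems* 4.1 *and* 4.2 *also hold with step-up in place of step-down.*

This covers the Hochberg and Benjamini–Hochberg procedures. For the proof see Appendix A.3.

## 5. Which schemes give limits of Bayes procedures

In this section $\Sigma=I$ and $b>0$ is arbitrary.

THEOREM 5.1. *For either problem, a scheme gives a limit of Bayes procedures for every choice of critical values if and only if it is decisive for that problem.*

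*If the scheme is not decisive, there are critical values for which the procedure is inadmissible and is not a limit of Bayes procedures. If some blocked box has just two levels in each free coordinate, this is so for all critical values.*

THEOREM 5.2. *Consider problem* (2.1), *a monotone scheme and any fixed critical values. The following are equivalent:*

(i) *The procedure is a limit of Bayes procedures.*

(ii) *The scheme is decisive.*

(iii) *Whenever $\mathbf l\le\mathbf u$, $\mathbf l\neq\mathbf u$ and $g_i(\mathbf u)=1$ for every $i$ with $l_i<u_i$, some such $i$ has $g_i(u_i,\mathbf l_{-i})=1$.*

Here $(u_i,\mathbf l_{-i})$ is $\mathbf l$ with its $i$th coordinate raised to $u_i$. Condition (iii) has a simple reading. If raising several statistics leads to rejection of all their hypotheses, then one of these hypotheses is rejected when its statistic alone is raised.

COROLLARY 5.3. (a) *Consider a sequentially rejective procedure* [Goeman and Solari (2010)] *that repeatedly rejects any $H_i$ with $Z_i>C_i(R)$. Here $R$ is the set rejected so far, and the constants $C_i(R)$ are nonincreasing in $R$. It is a limit of Bayes procedures in both problems.*

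(b) *For $1<r<k$, step-up-down of order $r$ is inadmissible and is not a limit of Bayes procedures, in both problems and for all strictly increasing critical values.*

For the proofs see Appendix A.4.

Part (a) overlaps with the independent case of Ghosh and Chakrabarti (2026). Part (b) contrasts with Section 4. For composite nulls, the two extreme orders $r=1$ and $r=k$ give limits of Bayes procedures, and no intermediate order does.

REMARK 5.4. Trees of decisive comparisons occur in auction theory, in the personal-clock auctions of Li (2017) and the deferred-acceptance auctions of Milgrom and Segal (2020). Our contribution is their identification with limits of Bayes procedures.

REMARK 5.5. We do not claim that decisive schemes are admissible. Also, outside the cases covered by Theorems 5.1 and 5.2, we do not decide whether a nondecisive scheme can give a limit of Bayes procedures at particular critical values.

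## APPENDIX

In A.1–A.3, $c$ and $K$ denote positive constants that may change from line to line. They depend only on $k$, $b$, $\rho$ and the critical values, and $\delta$ is small in terms of the same quantities. Put $\Lambda=\log(1/\delta)$ for problem (2.1) and $\Lambda=1$ for problem (2.2).

### A.1. Proof of the lower bound in Theorem 4.1

Let $d\nu_{\mathbf z}=e^{\boldsymbol\mu'\mathbf z}d\nu$. For $1\le m\le k$ define

$$\chi_m(\boldsymbol\mu)=\min\Big\{1,\max_{j\le m}|\mu_j|\Big\},\qquad E_m(\mathbf z)=\int\chi_m\,d\nu_{\mathbf z}.$$

Suppose $\mathbf z,\tilde{\mathbf z}\in\mathbb C^k$ differ only in their first $m$ coordinates, and by a bounded amount. Then

$$|D_j(\mathbf z)-D_j(\tilde{\mathbf z})|\le K\{E_m(\operatorname{Re}\mathbf z)+E_m(\operatorname{Re}\tilde{\mathbf z})\}. \tag{A.1}$$

To see this, bound the difference of the exponentials by the triangle inequality where $\chi_m=1$, and by the mean value inequality elsewhere.

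We first bound $E_m$ on a cube where all hypotheses are accepted. Write $\mathbf 1_T$ for the indicator vector of $T$.

LEMMA A.1. *Let $h\ge c$. Suppose $D_j(\mathbf p+h\mathbf 1_T)\le0$ for all $j\le m$ and all $T\subset\{1,\ldots,m\}$. Then*

$$E_m(\mathbf p+h\mathbf 1_{\{1,\ldots,m\}})\le K\sum_{j\le m}|D_j(\mathbf p)|.$$

PROOF. Put $X_T=\exp(h\sum_{j\in T}\mu_j)-1$ and $w_T=\sum_{j\in T}w(\mu_j)$. For nonempty $T$ we claim that

$$\min(1,b)|X_T|\le w_TX_T+K\sum_{T'\subsetneq T}|X_{T'}|. \tag{A.2}$$

If $w(\mu_j)$ has the same sign for all $j\in T$, the first term on the right suffices. Otherwise, divide $T$ by this sign into proper subsets $T_+$ and $T_-$. Then $X_{T_-}\le X_T\le X_{T_+}$, so (A.2) holds with a large $K$.

By hypothesis,

$$\int w_TX_T\,d\nu_{\mathbf p}=\sum_{j\in T}\{D_j(\mathbf p+h\mathbf 1_T)-D_j(\mathbf p)\}\le\sum_{j\le m}|D_j(\mathbf p)|.$$

Induction on $|T|$ now gives $\int|X_T|\,d\nu_{\mathbf p}\le K\sum_{j\le m}|D_j(\mathbf p)|$. The lemma follows on integrating

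$$\chi_m\,(1+X_{\{1,\ldots,m\}})\le K\sum_{j\le m}|X_{\{j\}}|+|X_{\{1,\ldots,m\}}|.\qquad\square$$

Now let the prior be $\delta$-accurate. Call $\mathbf u=(z_{m+1},\ldots,z_k)$ *high* if $z_j\ge C_j+\delta$ for all $j>m$. When $z_j>C_j$ for all $j>m$, step-down acts on the first $m$ coordinates as step-down with critical values $C_1,\ldots,C_m$. Hence (4.1) and continuity give, for high $\mathbf u$ and all $j\le m$,

$$\begin{aligned}D_j&\le0&&\text{if }z_1,\ldots,z_m\le C_m-\delta,\\ D_j&\ge0&&\text{if some permutation of }(z_1,\ldots,z_m)\text{ is at least }(C_1+\delta,\ldots,C_m+\delta).\end{aligned} \tag{A.3}$$

In particular, $\nu$ is not concentrated on $\{\mu_1=0\}$, since $D_1$ would then have one strict sign everywhere. So each $E_m$ is positive. By Hölder's inequality it is log-convex, and hence convex.

Write $(s;\mathbf u)$ for the point whose first $m$ coordinates equal $s$ and whose remaining coordinates are $\mathbf u$. For a constant $A\ge3$ chosen in Step 1, put

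$$a_m=C_m+A\delta,\qquad s_m=a_m+4\delta,\qquad x_m=C_{m+1}-\delta.$$

We alternate between a growth statement and a smallness statement. Each is asserted for every $\delta$-accurate prior and every high $\mathbf u$.

**(G$_m$)** $E_m(C_m-\delta;\mathbf u)\le\exp(-c\Lambda\delta^{2-m})\,E_m(a_m;\mathbf u)$.

**(S$_m$)** $E_m(s;\mathbf u)$ is nondecreasing for $s\ge a_m$, and for all $j\le m$,

$$|D_j(s_m;\mathbf u)|\le\eta_mE_m(x_m;\mathbf u),\qquad\text{where }\eta_m=K\exp(-c\Lambda\delta^{1-m}).$$

Permuting coordinates preserves $\delta$-accuracy. Each statement, once proved, therefore holds under any relabeling.

*Step 1: starting the induction.* For problem (2.1) take $A=3$. We prove (S$_1$). Since $\mu_1\ge0$, $E_1$ is nondecreasing. By (A.3),

$$0\le D_1(s_1;\mathbf u)\le D_1(s_1;\mathbf u)-D_1(C_1-\delta;\mathbf u)\le K\delta\int\mu_1\,d\nu_{(s_1;\mathbf u)}\le K\delta E_1(x_1;\mathbf u).$$

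The last inequality uses $\mu_1e^{-(x_1-s_1)\mu_1}\le K\min(1,\mu_1)$. Since $\delta=e^{-\Lambda}$, this is (S$_1$).

For problem (2.2) we prove (G$_2$). Put

$$\mathbf p=(C_2+\delta;\mathbf u),\qquad h=C_2-C_1,\qquad \sigma=\mu_1+\mu_2,\qquad V=\sum_{j=1}^2|1-e^{-h\mu_j}|.$$

By (A.3), $D_j(\mathbf p-h\mathbf e_j)\ge0\ge D_j(C_2-\delta;\mathbf u)$ for $j=1,2$. Subtracting from $D_j(\mathbf p)$ and adding over $j$ gives

$$\int V\,d\nu_{\mathbf p}\le K_0\int|1-e^{-2\delta\sigma}|\,d\nu_{\mathbf p},\qquad K_0=2\max(b,1/b). \tag{A.4}$$

If $\sigma<0$, convexity gives

$$e^{-2\delta\sigma}-1\le(4\delta/h)(e^{-h\sigma/2}-1)\le(4\delta/h)V. \tag{A.5}$$

If $0\le\sigma\le\gamma/\delta$, where $\gamma\geq\delta$, then

$$1-e^{-2\delta\sigma}\le2\gamma\min(1,\sigma),\qquad V\ge1-e^{-h\sigma/2}\ge c\min(1,\sigma).$$

Fix $\gamma>0$ small enough that, for small $\delta$, we have $K_0|1-e^{-2\delta\sigma}|\le V/2$ whenever $\sigma\le\gamma/\delta$. Then (A.4) yields

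$$\int V\,d\nu_{\mathbf p}\le2K_0\,\nu_{\mathbf p}(\sigma>\gamma/\delta).$$

By (A.5) and $\chi_2\le KV$, we have $\chi_2e^{-2\delta\sigma}\le KV$. Also, $\chi_2=1$ when $\sigma>\gamma/\delta$. Therefore

$$E_2(C_2-\delta;\mathbf u)\le K\nu_{\mathbf p}(\sigma>\gamma/\delta)\le Ke^{-(A-1)\gamma}E_2(a_2;\mathbf u),$$

with $K$ independent of $A$. Choose $A\ge3$ so that the last coefficient is at most $e^{-1}$. This proves (G$_2$).

*Step 2: (G$_m$) implies (S$_m$), for $2\le m<k$.* The function $\log E_m(s;\mathbf u)$ is convex in $s$. By (G$_m$), its slope on $[a_m,\infty)$ is at least $c\Lambda\delta^{1-m}$. It is thus nondecreasing there. Since $x_m-s_m\ge c$,

$$E_m(C_m-\delta;\mathbf u)\le E_m(s_m;\mathbf u)\le\exp(-c\Lambda\delta^{1-m})E_m(x_m;\mathbf u).$$

By (A.3), $0\le D_j(s_m;\mathbf u)\le D_j(s_m;\mathbf u)-D_j(C_m-\delta;\mathbf u)$. Now apply (A.1).

*Step 3: (S$_m$) implies (G$_{m+1}$).* Here $m\ge1$ in problem (2.1) and $m\ge2$ in problem (2.2), so that $\Lambda\delta^{1-m}\to\infty$.

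Fix high values of $z_{m+2},\ldots,z_k$ and write $C=C_{m+1}$. Let $\langle s,t\rangle$ be the point with $z_1=\cdots=z_m=s$ and $z_{m+1}=t$. Put

$$N=\max\{E_{m+1}\langle C-\delta,C-\delta\rangle,\ E_{m+1}\langle C+A\delta,C+A\delta\rangle\}.$$

By convexity, $E_{m+1}\langle t,t\rangle\le N$ for $C-\delta\le t\le C+A\delta$.

Suppose $C+\delta\le t\le C+A\delta$ and $a_m\le s\le t$. Split the integral defining $E_{m+1}\langle s,t\rangle$ according to whether $\max_{j\le m}|\mu_j|\le1$. The monotonicity in (S$_m$) gives

$$E_{m+1}\langle s,t\rangle\le e^{m(t-s)}E_{m+1}\langle t,t\rangle+E_m\langle s,t\rangle\le KN+E_m\langle t,t\rangle\le KN. \tag{A.6}$$

The same bound holds after permuting the first $m+1$ coordinates, and hence on the convex hull of all the resulting points.

This hull contains $\langle s_m,t\rangle$ whenever $|t-C|\le3\delta$. For $t\geq C+\delta$ this is immediate. For $t=C+\delta-d$ with $0\le d\le4\delta$, the point lies on the segment joining $\langle s_m-d/m,C+\delta\rangle$ to the average of its permutations.

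Fix $j\le m$ and consider the entire function $\varphi(t)=D_j\langle s_m,t\rangle$. By (S$_m$) and (A.6),

$$|\varphi(t)|\le K\eta_mN\qquad\text{for }C+\delta\le t\le C+2\delta.$$

Compare $\varphi(t)$ with $\varphi(C+\delta)$, using (A.1) with $m+1$ and the bound on the hull. This gives $|\varphi|\le KN$ on the complex disc $|t-C|\le3\delta$.

We use the two-constants theorem [Ransford (1995), Section 4.3] in the following form. There is an absolute constant $\omega>0$ such that an entire function bounded by 1 on $|t|\le3$, and by $\eta\le1$ on $[1,2]$, is bounded by $\eta^\omega$ at $-1$. The constant is the harmonic measure of the slit $[1,2]$ in the slit disc, seen from $-1$. After rescaling, we obtain

$$|D_j\langle s_m,C-\delta\rangle|\le K\eta_m^\omega N,\qquad j\le m.$$

Apply Lemma A.1 with $\mathbf p=\langle s_m,C-\delta\rangle$ and $h=x_m-s_m$. Its hypothesis holds by (A.3) in dimension $m+1$. We get

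$$E_m\langle C-\delta,C-\delta\rangle\le K\eta_m^\omega N.$$

The same holds when $\chi_m$ is formed from any $m$ of the first $m+1$ coordinates. The sum of these versions of $\chi_m$ is at least $\chi_{m+1}$, so

$$E_{m+1}\langle C-\delta,C-\delta\rangle\le K\eta_m^\omega N\le\exp(-c\Lambda\delta^{1-m})N.$$

The coefficient is less than 1. Thus $N$ equals the second term in its definition, and (G$_{m+1}$) follows.

*Conclusion.* We have proved (G$_k$) in both problems. If the prior is supported in $[-M,M]^k$, then also

$$E_k(a_k\mathbf 1)\le e^{(A+1)kM\delta}E_k((C_k-\delta)\mathbf 1).$$

Hence $M\ge c\Lambda\delta^{1-k}$. $\square$

### A.2. Proof of the upper bound in Theorem 4.1

As in CS (2005a), we attach prior mass to each possible order of rejection. The last stage needs separate treatment to attain the exact rate.

Write $\bar C_q=C_{k+1-q}$. For a new large constant $A$, set

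$$\lambda_k=1,\qquad\lambda=\lambda_{k-1}=A\Lambda/\delta,\qquad\lambda_q=A\lambda_{q+1}/\delta\quad(q\le k-2).$$

With $\tau=t-C_1$, define

$$\begin{aligned}h(t)&=1,&\tilde h(t)&=1+e^\tau/b&&\text{for (2.1)},\\ h(t)&=e^{-\tau}+e^{-\lambda\tau},&\tilde h(t)&=e^\tau+e^{-\lambda\tau}&&\text{for (2.2)}.\end{aligned}$$

We use the following properties. In this subsection $K$ does not depend on $A$.

- $\tilde h\ge h/2$ everywhere, and $h\le2$ on $[C_1,\infty)$.
- $1/h\le K$ and $\tilde h/h\le K$ on $(-\infty,C_k]$.
- $e^{-t}h(t)$ and $e^{-t}\tilde h(t)$ are nonincreasing.

For each sequence $J=(j_1,\ldots,j_r)$ of distinct indices, $0\le r\le k-1$, put

$$W_J(\mathbf z)=\exp\Big\{\sum_{q\le r}\lambda_q(z_{j_q}-\bar C_q)\Big\}\prod_{i\notin J}h_r(z_i),$$

where $h_r=h$ for $r\le k-2$ and $h_{k-1}=\tilde h$. Let $\nu$ be the finitely supported measure with $\int e^{\boldsymbol\mu'\mathbf z}d\nu=\sum_JW_J(\mathbf z)$. It lies in the parameter space and has radius $\lambda_1=A^{k-1}\Lambda\delta^{1-k}$.

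The posterior selects $J$ with probability proportional to $W_J(\mathbf z)$. If $i\in J$, then $\mu_i>0$. If $i\notin J$ and $r\le k-2$, then $\mu_i\le0$. If $i\notin J$ and $r=k-1$, then $\mu_i>0$ with probability $p(z_i)$, where

$$p(t)=\frac{e^\tau}{b+e^\tau}\quad\text{for (2.1)},\qquad p(t)=\frac1{1+e^{-(1+\lambda)\tau}}\quad\text{for (2.2)}.$$

Put $\eta=Ke^{-\lambda\delta/2}$.

*Rejection.* Suppose $\psi_i^{\rm SD}(\mathbf z-\delta\mathbf 1)=1$. Let $J$ omit $i$ and have length $r\le k-2$. Let $z_j$ be the largest coordinate outside $J$. Then $z_j>\bar C_{r+1}+\delta$. This follows from the ordering if at least $r+1$ hypotheses are rejected at $\mathbf z-\delta\mathbf 1$, and from $z_j\ge z_i$ otherwise. Appending $j$ to $J$ therefore multiplies $W_J$ by at least $e^{\lambda\delta}/4$. Such sequences $J$ have total posterior probability at most $\eta$, so

$$P(\mu_i>0\mid\mathbf z)\ge(1-\eta)\,p(C_1+\delta). \tag{A.7}$$

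*Acceptance.* Suppose $\psi_i^{\rm SD}(\mathbf z+\delta\mathbf 1)=0$. Let $R$ be the set rejected at $\mathbf z+\delta\mathbf 1$, and let $s=|R|+1$. Coordinates outside $R$ are at most $\bar C_s-\delta$. Each coordinate in $R$ exceeds them by at least $\Delta=\min_j(C_{j+1}-C_j)$.

Consider a sequence $J$ not contained in $R$, and let $q\le s$ be its first position with $j_q\notin R$. If $q=s$, let $J'$ consist of the first $s-1$ entries. For $A\ge2k(C_k-C_1)$,

$$W_J/W_{J'}\le K\exp\{-\lambda_s\delta+k(C_k-C_1)\lambda_{s+1}\}\le Ke^{-\lambda\delta/2}.$$

If $q<s$, choose $j\in R\setminus\{j_1,\ldots,j_{q-1}\}$ and exchange the roles of $j$ and $j_q$. Whether or not $j$ occurs in $J$, this multiplies $W_J$ by at least $e^{(\lambda_q-\lambda_{q+1})\Delta}\ge e^{\lambda\delta/2}$.

Thus $J\subset R$ with posterior probability at least $1-\eta$. For such $J$, the event $\mu_i>0$ is possible only if $s=k$, and then $z_i\le C_1-\delta$. Hence

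$$P(\mu_i>0\mid\mathbf z)\le\eta+p(C_1-\delta). \tag{A.8}$$

For problem (2.1), $p(C_1)=1/(1+b)$, $p'(C_1)>0$ and $\eta=K\delta^{A/2}$. For problem (2.2), $\eta=Ke^{-A/2}$, while $p(C_1-\delta)$ and $1-p(C_1+\delta)$ are at most $e^{-A}$. In both cases, for large fixed $A$ and small $\delta$, the bound in (A.7) is above $1/(1+b)$ and the bound in (A.8) is below it. The prior is therefore $\delta$-accurate. $\square$

### A.3. Proofs of Theorem 4.2 and Corollary 4.3

We need a lemma for problem (2.1), which is used again in A.4. Regard $\boldsymbol\psi$ and $D_i$ as functions of $\mathbf y=\Sigma^{-1}\mathbf z$, and fix a base point $\mathbf y^0$. Call $\mathbf y\ge\mathbf y^0$ *reducible* if it can be brought to $\mathbf y^0$ by finitely many steps of the following kind: at a point near which $\psi_i$ vanishes identically, lower coordinate $i$ to $y_i^0$.

LEMMA A.2. *Let $\boldsymbol\psi$ be a nonrandomized limit of Bayes procedures for problem* (2.1). *Let $U$ be a nonempty bounded open set whose closure is interior to the convex hull of the reducible points. Then, for some $i$, either $\psi_i$ is a.e. constant on $U$, or $\psi_i=1\{D>0\}$ a.e. on $U$ for a real analytic $D$ with $\partial D/\partial y_i>0$.*

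PROOF. Choose finitely many reducible points, including $\mathbf y^0$, such that the interior $O$ of their convex hull contains $\bar U$. After a small common translation of these points, (2.5) holds at all points of their reductions. Put

$$G_n(\mathbf y)=\int(e^{\boldsymbol\mu'\mathbf y}-e^{\boldsymbol\mu'\mathbf y^0})\,d\nu_n,\qquad d_n=\max_i|D_i^n(\mathbf y^0)|.$$

For $\mathbf y\ge\mathbf y^0$ the integrand is nonnegative, so

$$|D_i^n(\mathbf y)-D_i^n(\mathbf y^0)|\le\max(1,b)\,G_n(\mathbf y). \tag{A.9}$$

For a step from $\mathbf y$ to $\tilde{\mathbf y}$ in coordinate $i$, and for large $n$,

$$b\{G_n(\mathbf y)-G_n(\tilde{\mathbf y})\}=D_i^n(\mathbf y)-D_i^n(\tilde{\mathbf y})\le d_n+\max(1,b)\,G_n(\tilde{\mathbf y}).$$

Induction along the reductions, followed by convexity, gives $G_n\le Kd_n$ on $O$. If $d_n$ were zero, $\nu_n$ would be concentrated at $\mathbf 0$, which forces $d_n>0$. We may therefore rescale so that $d_n=1$.

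On compact subsets of $O$, all coordinates of $\mathbf y-\mathbf y^0$ are bounded below by a positive number. So, for bounded real $\mathbf v$ and all $\boldsymbol\mu\geq\mathbf 0$, the quantity $|e^{\mathrm i\boldsymbol\mu'\mathbf v}-1|$ is at most a constant times $1-e^{-\boldsymbol\mu'(\mathbf y-\mathbf y^0)}$. It follows that $G_n$ and $D_i^n$ are locally uniformly bounded on $O+\mathrm i\mathbb R^k$.

By Montel's theorem, a subsequence converges with all derivatives to analytic functions $G$ and $D_i$. They satisfy $\partial_iD_i=b\,\partial_iG$. Moreover, $\psi_i=1\{D_i>0\}$ a.e. where $D_i\ne0$.

Each $\partial_iG_n$ is log-convex or identically zero. The log-convexity inequality passes to the limit, so $\partial_iG$ is either positive throughout $O$ or identically zero. If it is positive for some $i$, take $D=D_i$.

Otherwise $G$ is constant. For $\mathbf y\in O$ and $0<t<1$, convexity gives $0\le G_n(\mathbf y^0+t(\mathbf y-\mathbf y^0))\le Kt$, so the constant is zero. By (A.9), some $D_i$ is identically $1$ or $-1$. The corresponding $\psi_i$ is a.e. constant. $\square$

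PROOF OF THEOREM 4.2. If $\delta$-accurate priors exist for arbitrarily small $\delta$, their Bayes procedures converge a.e. to step-down. It is therefore enough to prove the following four assertions.

*(a) In problem* (2.2) *with $\rho>0$, $M(\delta)\le K/\delta$.* Consider the convex piecewise affine function

$$f(\mathbf z)=\sum_{r=1}^k\varepsilon^r\Big\{\max_{|J|\le r}\sum_{j\in J}(z_j-\bar C_r)-\frac{r\rho}{1+(k-1)\rho}\mathbf 1'\mathbf z\Big\}.$$

Call $\mathbf z$ generic if its coordinates are distinct and avoid the critical values. At such a point, the $r$th maximum is attained at the set $J_r$ of those among the $r$ largest coordinates that exceed $\bar C_r$. Thus

$$(\Sigma\nabla f)_i=\sum_r\varepsilon^r\big[(1-\rho)1\{i\in J_r\}-\rho(r-|J_r|)\big].$$

Suppose step-down makes $s$ rejections. For $r\le s$, $J_r$ consists of the $r$ largest coordinates, and $J_{s+1}$ is the rejected set if $s<k$. So the first nonzero coefficient above is $1-\rho$ if $H_i$ is rejected and $-\rho$ if it is accepted. Fix $\varepsilon>0$ small enough that this coefficient always determines the sign.

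Write $f=\max_\alpha f_\alpha$, where the $f_\alpha(\mathbf z)=\boldsymbol\theta_\alpha'\mathbf z+\beta_\alpha$ are the affine pieces with full-dimensional regions $P_\alpha=\{f=f_\alpha\}$. Put $\boldsymbol\mu^\alpha=\Sigma\boldsymbol\theta_\alpha$. At generic points of $P_\alpha$ we have $\psi_i^{\rm SD}=1\{\mu_i^\alpha>0\}$. Let $\nu$ put mass $e^{n\beta_\alpha}$ at $n\boldsymbol\mu^\alpha$. Then

$$D_i(\mathbf z)=\sum_\alpha w(\mu_i^\alpha)e^{nf_\alpha(\mathbf z)}.$$

Suppose the two bounds for $\psi_i$ in (4.1) agree at $\mathbf z$. By monotonicity, $\psi_i^{\rm SD}$ is constant within sup-distance $\delta$ of $\mathbf z$. Every region $P_\alpha$ with the opposite decision is thus at distance at least $\delta$.

By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence $f(\mathbf z)-f_\alpha(\mathbf z)\ge c\delta$ for those regions. Taking $n=K/\delta$ with $K$ large gives $D_i$ the required sign.

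*(b) In the same case, $M(\delta)\ge c/\delta$.* Take a $\delta$-accurate prior of radius $M$. We may assume $M\delta\le1$. Put $\mathbf o=C_k\mathbf 1$ and $E=\int\|\boldsymbol\mu\|_1\exp(\boldsymbol\mu'\Sigma^{-1}\mathbf o)\,d\nu>0$. Since

$$\sum_i(\Sigma\nabla D_i(\mathbf o))_i\ge\min(1,b)E,$$

some $i$ has $\|\nabla D_i(\mathbf o)\|_1\ge cE$. Let

$$\mathbf v^1=-2\delta\mathbf 1+3\delta(\mathbf e_1-\mathbf e_2),\qquad\mathbf v^2=-2\delta\mathbf 1-3\delta(\mathbf e_1-\mathbf e_2),\qquad\mathbf v^3=-2\delta\mathbf 1+\delta\operatorname{sign}\nabla D_i(\mathbf o).$$

By (4.1), $D_i$ is nonnegative at $\mathbf o+\mathbf v^1$ and $\mathbf o+\mathbf v^2$, and nonpositive at $\mathbf o+\mathbf v^3$. Taylor's formula gives

$$0\ge D_i(\mathbf o+\mathbf v^3)-\tfrac12\{D_i(\mathbf o+\mathbf v^1)+D_i(\mathbf o+\mathbf v^2)\}\ge c\delta E-KM\delta^2E.$$

Hence $M\ge c/\delta$.

*(c) In problem* (2.1) *with $\rho>0$, step-down is not a limit.* Let $U$ be a small ball about $\mathbf z=C_k\mathbf 1$. The set $\{\min_i z_i<C_1\}$ has convex hull $\mathbb R^k$. Choose finitely many of its points whose hull contains $\bar U$ in its interior.

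These points are reducible for $\mathbf y^0=-L\mathbf 1$ with $L$ large. Indeed, first lower a coordinate $y_i$ for which $z_i<C_1$. All entries of $\Sigma$ are positive, so this brings every $z_j$ below $C_1$. The other coordinates can then be lowered.

Lemma A.2 now implies that some rejection region has Lebesgue density $0$, $1/2$ or $1$ at $C_k\mathbf 1$. But on $U$ every $\psi_i^{\rm SD}$ equals $1\{\max_jz_j>C_k\}$, which gives density $1-2^{-k}$. This is a contradiction.

*(d) For $\rho<0$, step-down is not a limit in either problem.* We use the failure of monotonicity found in the proof of CS (2005a, Theorem 5.4). By (2.4), $D_1$ either increases strictly in the direction $\Sigma\mathbf e_1$ or has one strict sign everywhere. Let $\mathbf z^*=((C_{k-1}+C_k)/2,C_k,\ldots,C_k)'$. For small $t>0$, step-down rejects $H_1$ near $\mathbf z^*-t\Sigma\mathbf e_1$ and accepts it near $\mathbf z^*+t\Sigma\mathbf e_1$. This contradicts (2.5). $\square$

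PROOF OF COROLLARY 4.3. Change the signs of $\mathbf z$ and $\boldsymbol\mu$, and interchange acceptance and rejection. Almost everywhere, step-up becomes step-down with critical values $-C_{k+1-j}$. The cost $b$ becomes $1/b$, and $w(0)$ takes the positive value instead of the negative one.

The arguments for problem (2.2) in A.1, and in (b) and (d) above, hold with either value of $w(0)$. The priors for problem (2.2) in A.2 and in (a) have no atom with a zero coordinate. So all the proofs apply. $\square$

### A.4. Proofs of Theorems 5.1 and 5.2 and Corollary 5.3

PROOF OF THEOREM 5.1. *Sufficiency.* Fix a compact set $F$ that avoids the hyperplanes $z_i=C_{ij}$. It suffices to find a prior whose functions $D_i$ have the required strict signs on $F$. We can then exhaust the complement of the hyperplanes by such sets.

We work with finitely many atoms, and temporarily allow a zero coordinate of an atom to be marked $0+$, with $w(0+)=b$. At the end, each $0+$ is replaced by a sufficiently small positive number. This preserves strict signs on $F$.

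Proceed from the single cells up through the tree of splits. For a single cell $\mathbf v$, use one atom at the origin, with coordinate $i$ marked when $g_i(\mathbf v)=1$. Now suppose a box is split at $z_i=t$, and that $\nu^-$ and $\nu^+$ give the required signs on the portions of $F$ in its lower and upper parts.

If $g_i=1$ on the upper part, translate $\nu^+$ by $n\mathbf e_i$, multiply it by $e^{-nt}$ and add $\nu^-$. For $j\ne i$,

$$D_j=D_j^-+e^{n(z_i-t)}D_j^+.$$

For $j=i$ and large $n$, the same formula holds with $D_i^+$ replaced by a fixed positive function. Since $F$ is compact and avoids $z_i=t$, all signs are correct for large $n$.

In problem (2.2), if $g_i=0$ on the lower part, argue symmetrically. Translate $\nu^-$ by $-n\mathbf e_i$, multiply it by $e^{nt}$ and add $\nu^+$.

In problem (2.1), if $g_i=0$ on the whole box, begin with the first construction. It gives the correct signs for all $j\ne i$. Then add a large mass at the origin, with coordinate $i$ unmarked and each other coordinate marked independently with probability $1/(1+b)$. This leaves $D_j$ unchanged for $j\ne i$ and makes $D_i$ negative on $F$.

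*Necessity.* Take a blocked box with set of free coordinates $S$, and let $i\in S$. The box has a cell with $i$th level $u_i$ on which $g_i=0$. It also has a cell on which $g_i=1$. In problem (2.2), the latter cell can be taken to have $i$th level $l_i$.

Put $L=2k+2k^2\max(b,1/b)$. Suppose there are a point $\mathbf o$ and a number $\varepsilon>0$ such that:

- every cell of the box has interior points within sup-distance $\varepsilon$ of $\mathbf o$;
- the points $\mathbf o\pm L\varepsilon\mathbf e_i$, $i\in S$, are interior to the union of these cells.

This can be arranged by placing the critical values inside the box close together and the others far away. If each free coordinate has two levels, it holds for all critical values: take $\mathbf o$ where the cells meet and $\varepsilon$ small.

We can then choose points $\mathbf p^i$ and $\mathbf q^i$, interior to cells, with $\psi_i(\mathbf p^i)=0$ and $\psi_i(\mathbf q^i)=1$, of the form

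$$\mathbf p^i=\mathbf o+\varepsilon(\boldsymbol\alpha^i+L\mathbf e_i),\qquad\mathbf q^i=\begin{cases}\mathbf o+\varepsilon\boldsymbol\beta^i,&\text{for (2.1)},\\ \mathbf o+\varepsilon(\boldsymbol\beta^i-L\mathbf e_i),&\text{for (2.2)}.\end{cases}$$

Here $\boldsymbol\alpha^i$ and $\boldsymbol\beta^i$ lie in $[-1,1]^k$ and vanish outside $S$. Define

$$\Gamma(\boldsymbol\mu)=\sum_{i\in S}w(\mu_i)\big(e^{\boldsymbol\mu'\mathbf p^i}-e^{\boldsymbol\mu'\mathbf q^i}\big),\qquad x=\varepsilon\max_{i\in S}|\mu_i|.$$

After division by $e^{\boldsymbol\mu'\mathbf o}$, every term is at least

$$-\max(1,b)(e^{kx}-e^{-kx})\ge-2k\max(1,b)\,xe^{kx}.$$

A term for which $|\mu_i|$ is largest is at least

$$\min(1,b)(e^{(L-k)x}-e^{kx})\ge\min(1,b)(L-2k)\,xe^{kx}.$$

By the choice of $L$, $\Gamma\ge0$ on the parameter space, with equality only when $x=0$.

Suppose the procedure were a limit of Bayes procedures. Translate the points slightly so that (2.5) applies. This only multiplies $\Gamma$ by a positive function. For large $n$,

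$$\int\Gamma\,d\nu_n=\sum_{i\in S}\{D_i^n(\mathbf p^i)-D_i^n(\mathbf q^i)\}\le0.$$

So $\nu_n$ is concentrated on $\{x=0\}$. Then $D_i^n<0$ everywhere for $i\in S$, contradicting $D_i^n(\mathbf q^i)\ge0$.

For inadmissibility, let $Q$ be a small cube about $\mathbf 0$ and let $\phi$ be the $N(\mathbf 0,I)$ density. For $i\in S$ put

$$\psi_i^*=\psi_i+\kappa\,(1_{\mathbf p^i+Q}-1_{\mathbf q^i+Q})/\phi,$$

and leave the other components unchanged. For small $\kappa>0$ these are test functions. By (2.3), the reduction in risk is

$$\kappa\,e^{-\boldsymbol\mu'\boldsymbol\mu/2}\,\Gamma(\boldsymbol\mu)\int_Qe^{\boldsymbol\mu'\mathbf t}\,d\mathbf t.$$

It is nonnegative everywhere and positive when $x>0$. $\square$

PROOF OF THEOREM 5.2. For a monotone scheme, a box with $\mathbf l\neq\mathbf u$ is blocked exactly when $g_i(\mathbf u)=1$ and $g_i(u_i,\mathbf l_{-i})=0$ for every free $i$. Thus (ii) and (iii) are equivalent, and they imply (i) by Theorem 5.1.

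Suppose that (i) holds and that a blocked box exists. Replace $\mathbf u$ by a minimal $\mathbf v\ne\mathbf l$ in the box such that $g_i(\mathbf v)=1$ whenever $v_i>l_i$. By monotonicity the smaller box is still blocked. It has at least two free coordinates, since otherwise $\mathbf u=(u_i,\mathbf l_{-i})$. By minimality, each $\mathbf v$ in it other than $\mathbf l$ and $\mathbf u$ has a coordinate with $v_i>l_i$ and $g_i(\mathbf v)=0$. Also, $g_i(\mathbf l)=0$ for all free $i$.

Fix the nonfree coordinates within their levels, at values for which (2.5) holds almost everywhere on the resulting slice. Conditioning the priors on these values shows that the procedure on the slice is a limit of Bayes procedures for the free coordinates. We may therefore assume that all coordinates are free.

Take $\mathbf y^0$ interior to cell $\mathbf l$. By the preceding observations, every point above $\mathbf y^0$ that is interior to a cell of the box other than $\mathbf u$ is reducible. Since the dimension is at least two, the lower corner $\mathbf o$ of cell $\mathbf u$ is interior to the convex hull of these points.

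For each $i$, choose $\mathbf a^i$ interior to cell $(u_i,\mathbf l_{-i})$ and strictly above $\mathbf y^0$. Let $U$ be a small convex neighborhood of the convex hull of $\mathbf o$ and the $\mathbf a^i$. Lemma A.2 applies to $U$.

No $\psi_i$ is a.e. constant on $U$, because $U$ meets the interiors of both cell $\mathbf u$ and cell $(u_i,\mathbf l_{-i})$. So, for some $i$, $\psi_i=1\{D>0\}$ a.e. on $U$ with $\partial_iD>0$.

The function $D$ changes sign at each of its zeros, so the zeros lie on the hyperplanes separating the cells. Locally they form a continuous graph over $\mathbf z_{-i}$. For a dense set of $\mathbf z_{-i}$, the height of this graph is one of the $C_{ij}$. Hence all the zeros lie on the hyperplanes $z_i=C_{ij}$.

Thus $D$ has constant sign on the convex part of $U$ where $z_i$ is interior to level $u_i$. But this part meets the interiors of both of the above cells, on which $g_i$ takes different values. This contradiction proves the theorem. $\square$

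PROOF OF COROLLARY 5.3. (a) The scheme is monotone, and we verify condition (iii) of Theorem 5.2. Run the procedure at $\mathbf u$, one rejection at a time, and let $i$ be the first free index rejected. The earlier rejections involve only nonfree coordinates. They also occur at $(u_i,\mathbf l_{-i})$, so $H_i$ is rejected there. The scheme is thus decisive for (2.1), and hence also for (2.2).

(b) Consider the box in which every level is $r-1$ or $r$. If at least $k-r+1$ coordinates have level $r$, all hypotheses are rejected. Otherwise all are accepted. Since $2\le k-r+1\le k-1$, the box is blocked for both problems. It has two levels in each coordinate, so Theorem 5.1 applies to all critical values. $\square$
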